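# The Price of Flattening Tree-Structured Two-stage Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based retrievers are usually regarded as fast substitutes for a flat model that scores every item. For greedy search with linear scores, the flat model is indeed at least as accurate. This paper determines what happens under beam search. Consider a linear tree with $B$ branches, depth $H$, $N=B^H$ items and beam width $K\ge2$. For $B\ge 4K-3$, a flat linear retriever needs exactly $1+(K-1)(N-1)/(B-1)$ candidates to match the tree's recall on every distribution. With $K$ candidates it always keeps a fraction $c_K^{H-1}$ of that recall, where $c_K=(K-1)^{K-1}/K^K$. This fraction is optimal as $B\to\infty$, even if every item has its own ReLU network with $o(B)$ units. We also give the sharp fractions at intermediate list sizes, and show that the largest possible advantage of a two-stage system over a single ranker is the factor $c_K^{-H}$. For binary trees, flattening can lose a factor polynomial in $N$. The main proof combines a random restriction with Arrow's impossibility theorem.

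## 1 Introduction

Large recommender systems work in two stages: a retriever selects a few candidates, and a ranker chooses among them [5]. A common retriever places the items at the leaves of a tree and descends by beam search [17, 18]. Its designer must choose the number of branches. The extreme choice is the flat model, in which every item is a child of the root.

Zhang, Liu, Lian and Chen [16] study this choice through generalization bounds and experiments. They interpret the number of branches as a trade-off between efficiency and performance, with the flat model at the expensive end. They also give a condition on the errors of the two stages under which a two-stage system beats a single ranker. Their analysis bounds test error in terms of training loss. It leaves open which errors each architecture can attain at all. We therefore ask: **if computation were free, could the tree be flattened without loss, and if not, what would flattening cost?**

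For beam width one, flattening is free. Daniely, Sabato and Shalev-Shwartz [6] proved that flat linear classifiers are at least as accurate as greedy linear trees on every distribution. We show that this fails from width two onward. A beam can keep the two best children of a node and then continue below the second. A flat model can imitate this by deleting nodes at random, hoping to delete the best child and keep the second. This succeeds with probability $1/4$ per level. Our main theorem says that, in the worst case, no flat linear model or small neural network does better.

The contributions are as follows.

- We find the exact number of candidates that a flat linear retriever needs to match a beam of width $K$, for $B\ge4K-3$.
- We find the sharp worst-case loss in recall for shorter lists, as $B\to\infty$. On one family of distributions, every level removed from the tree multiplies the optimal recall by $c_K$. The same family gives the largest possible advantage of two stages over one.
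- For small branch numbers, including $B=2$, we prove a polynomial gap with features uniform on a cube of dimension $O(\log N)$.

Section 2 reviews related work, Section 3 fixes the model, Section 4 states the results, and Section 5 concludes. All proofs are in the appendix.

## 2 Related Work

### 2.1 Two-stage Recommender Systems

TDM [17] is a standard tree-based retriever, and Zhuo et al. [18] study how to train such models for beam search. Hron et al. [9] analyze interactions between retrievers and rankers. Evidence on the branch number is mixed. Recall rises with it in the experiments of [16], but falls with it in the experiments of Liu et al. [10] on decoding tries. The analysis in [10] assumes a per-step survival probability that depends on the branch number. We optimize over all scores in a given class.

### 2.2 Theoretical Work

The closest result is Theorem 3.5 of [6], which concerns binary trees of halfspaces searched greedily. It corresponds to the case $K=1$ of Proposition 4.1. Babbar et al. [2] compare flat and hierarchical classifiers through generalization bounds. Recent work on retrieval capacity [3, 14] asks what embedding dimension is needed when queries can be embedded freely, whereas we give both architectures the same features. The works [7, 15] bound the size of ReLU networks that compute or approximate order statistics. Our hard instance also uses order statistics, but we need the exact probability of predicting several of their indices at once. We know of no earlier bounds on the worst-case loss from flattening at width $K\ge2$.

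Several techniques are borrowed. Random deletion is the sampling argument of Clarkson and Shor [4]. Using widely separated inputs to make a computation depend only on their order is in the spirit of [11]. Random restrictions come from circuit complexity [8]. The proofs cite two external results, due to Arrow [1] and Prékopa [12, 13], which are stated in Appendix B.

## 3 Preliminaries

### 3.1 Notation

Write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. Let $B\ge2$ and $H\ge1$. The item set is $\mathcal Y=[B]^H$, of size $N=B^H$. For a string $v$, we write $v_l$ for its $l$-th digit and $v_{\le l}$ for its prefix of length $l$. A user $x\in\mathbb R^d$ and a target item $y$ are drawn from a distribution $\mathcal D$. "Every distribution" includes every dimension $d$. For a beam width $K$ and $0\le r\le H$, put

$$c_K=\max_{0\le p\le1}p(1-p)^{K-1}=\frac{(K-1)^{K-1}}{K^K},\qquad L_r=1+(K-1)\frac{B^{H-r}-1}{B-1}.$$

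Thus $c_1=1$, $c_2=1/4$ and $c_K\ge1/(eK)$. Also $L_H=1$ and $L_{H-1}=K$.

### 3.2 Background

#### 3.2.1 Tree Structure Retriever Model

The tree $T$ has node set $[B]^l$ at depth $l$, and ancestors are prefixes. We increase the number of branches by removing levels. A *coarsening* $S$ of $T$ keeps only the depths $0=l_0<l_1<\dots<l_G=H$. Its $g$-th level has $B^{h_g}$ branches, where $h_g=l_g-l_{g-1}$. The case $G=H$ is $T$ itself, and the case $G=1$ is the *flat* model $F$.

Each node $v$ has a score $f(x,v)$. For nodes of one level, write $u\succ v$ if $u$ has the higher score, with ties going to the lexicographically smaller node. As in [16], beam search of width $L$ starts at the root. At each level it keeps the first $L$ children of the current beam, or all of them if there are fewer. Its output is $\mathcal B(x)$. On $F$ it returns the top $L$ items.

A *linear* score is $f(x,v)=\langle w_v,x\rangle+b_v$. This is the linear model of [16] with one constant feature. Norm bounds play no role, since rescaling all scores does not change the search.

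An *$m$-unit* score gives each node its own ReLU network with at most $m$ units. Each unit applies $a\mapsto a_+$ to an affine function of $x$ and the earlier units. The output is an affine function of $x$ and all the units. Depth and weights are unrestricted, so this includes the ReLU multilayer perceptron of [16] with $m$ hidden units. The case $m=0$ is the linear model.

#### 3.2.2 Ranker Model

A ranker scores the items in $\mathcal B(x)$ and returns the best one, $\hat y(x)$. Following [16], both stages see the same $x$. A single ranker applied to all items is the model $F$ with width one.

#### 3.2.3 Best Attainable Generalization Error

For a given distribution, define

$$R_m(S,L)=\sup_f\,\mathbb P\big(y\in\mathcal B(x)\big),\qquad \mathrm{Acc}(T,K)=\sup\,\mathbb P\big(\hat y(x)=y\big).$$

The first supremum is over $m$-unit scores on $S$, searched at width $L$. We abbreviate $R=R_0$. The second is over linear retrievers on $T$ of width $K$ followed by linear rankers. Clearly $\mathrm{Acc}(T,K)\le R(T,K)$. An upper bound on $R_m$ is a lower bound on test error for every training method and sample size.

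## 4 Theory Results

We start with what can always be preserved when levels are removed.

**Proposition 4.1.** *For every distribution, every coarsening $S$, every $0\le r\le H$ and every $L\ge L_r$,*

$$R(S,L)\ \ge\ c_K^{\,r}\,R(T,K).$$

For $K=1$, removing levels therefore never hurts. For $K\ge2$, each level is paid for either by a factor of about $B$ in list size or by a factor $c_K$ in recall. We now show that the flat model cannot avoid these costs.

### 4.1 Retriever

**Theorem 4.2.** *Let $K\ge2$ and $B\ge4K-3$. The least $L$ such that $R(F,L)\ge R(T,K)$ for every distribution is*

$$L_0=1+(K-1)\frac{N-1}{B-1}.$$

For instance, matching a beam of width two on a five-way tree requires listing a quarter of the catalogue.

The hard distribution $\mathcal D_B$ is defined in Appendix A.2. Its input consists of $H$ blocks of $B$ numbers, and $y_l$ is the index of the $K$-th largest number in block $l$. The same distribution gives our main theorem.

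**Theorem 4.3.** *Fix $K\ge2$, $H\ge1$, the gaps $h_1,\dots,h_G$ of a coarsening $S$, and an integer $j\ge0$. The following hold under $\mathcal D_B$, for $B>K$.*

*(a) $R(T,K)=\mathrm{Acc}(T,K)=1$ and $R(S,K)\ge c_K^{H-G}$.*

*(b) If $m=o(B)$ and $L-1=o\big((B/(m+1))^j\big)$ as $B\to\infty$, then*

$$\limsup_{B\to\infty}R_m(S,L)\ \le\ c_K^{\,\sum_{g=1}^G(h_g-j)_+}.$$

The proof of (b) restricts attention to a few random, highly ranked coordinates in each block. After this restriction, the comparison of two siblings depends only on the relative order of their own digits. The blocks then act as voters, and Arrow's theorem forces one block to dictate the order. The model can handle that block no better than by random deletion, and the argument repeats on the remaining blocks.

Define the worst-case ratio $\rho_m(L)=\inf R_m(F,L)/R(T,K)$, over all distributions with $R(T,K)>0$.

**Corollary 4.4.** *Fix $K\ge2$ and $0\le r\le H$. If $m=o(B)$, $L\ge L_r$ and $L-1=o\big((B/(m+1))^{H-r}\big)$, then $\rho_m(L)\to c_K^{\,r}$ as $B\to\infty$.*

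For linear scores, the limit is a staircase in the list size.

| List size | $L=1$ | $K\le L\ll B$ | $KB\le L\ll B^2$ | $\cdots$ | $L\ge L_0$ |
|---|---|---|---|---|---|
| Limit of $\rho_0(L)$ | $c_K^{H}$ | $c_K^{H-1}$ | $c_K^{H-2}$ | $\cdots$ | $1$ |

#### 4.1.1 Effect of Model Architectures

**Neural scores.** At $L=K$, networks with $o(B)$ units per item have the same limiting worst-case ratio as linear scores. In Theorem 4.3, this range of $m$ is optimal in order.

**Proposition 4.5.** *Under $\mathcal D_B$, we have $R_m(F,1)=1$ whenever $m\ge HKB$.*

**Few branches.** The distribution $\mathcal D_B$ requires $B>K$ and has features of very different magnitudes. A large gap also occurs without either property.

**Theorem 4.6.** *Let $K\ge3(B+1)$, $q=\lfloor K/(B+1)\rfloor$ and $h=H-\lceil\log_BK\rceil\ge1$. There is a distribution, with $x$ uniform on a cube in $\mathbb R^h$, for which $R(T,K)=\mathrm{Acc}(T,K)=1$ and, for every $L$,*

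$$R(F,L)\le eL\left(\frac{BK}{N}\right)^{\alpha},\qquad \alpha=\frac{\log(q/2)}{\log(qB)}.$$

For fixed $B$, the exponent $\alpha$ tends to $1$ as $K$ grows, and $1$ is the exponent of random guessing. With $B=2$, $K=L=100$ and $N=2^{30}$, the tree attains recall arbitrarily close to one, while every flat linear retriever has recall below $2\%$.

#### 4.1.2 Insights from the Bounds

Taking $j=1$ and $L=K$ in Theorem 4.3 gives

$$R(S,K)\to c_K^{H-G}\qquad\text{under }\mathcal D_B.$$

Each removed level thus multiplies the optimal recall by $c_K$, and widening the beam to any $o(B)$ recovers none of the loss. Passing from $B$ to $B^2$ branches, for even $H$, lowers recall from $1$ to $c_K^{H/2}$ in the limit.

This is compatible with the experiments in [16], which concern particular datasets and trained models. It shows that the trade-off observed there is not a general law. For linear scores, the best attainable recall is monotone under coarsening on all trees and distributions if and only if $K=1$.

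### 4.2 Ranker

Corollary 4.2 of [16] states when a two-stage system beats a single ranker. We can now say by how much.

**Theorem 4.7.** *For every distribution,*

$$\mathrm{Acc}(T,K)\le\left(\frac{K^K}{(K-1)^{K-1}}\right)^{H}R(F,1).$$

*For fixed $K\ge2$ and $H$, the constant is optimal. Indeed, under $\mathcal D_B$ we have $\mathrm{Acc}(T,K)=1$, while $R_m(F,1)\to c_K^H$ whenever $m=o(B)$.*

The case $H=1$ is a flat retriever followed by a ranker. Such a system beats the best single linear ranker by a factor of at most $eK$, and the sharp factor for $K=2$ is $4$. Each further level of the tree multiplies the possible advantage by $1/c_K$.

## 5 Conclusion

Once the beam has width two, a tree can express predictions that the corresponding flat model cannot. We have determined the list size that removes this difference and the loss incurred by shorter lists. The results are worst-case statements for fixed features, and the constants $c_K^r$ are shown to be sharp only as $B\to\infty$. Three questions remain open: the exact ratio for fixed $B$, the worst-case ratio for partial coarsenings, and the comparison with shallower trees whose leaves may be rearranged.

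## A Proof of Results

We use two elementary facts throughout.

**Siblings.** If a search of width $L$ retrieves $y$, then each node on the path to $y$ has at most $L-1$ siblings ahead of it. This holds because siblings become candidates together.

**Keys.** Suppose each node of a level has a *key* $(\kappa_1,\dots,\kappa_k)$ of affine functions of $x$. The score $\sum_iM^{-i}\kappa_i$ is linear. For fixed $x$ and all large $M$, it sorts nodes with distinct keys in decreasing lexicographic order.

### A.1 Proof of Proposition 4.1

Fix linear scores $f$ on $T$. Mark each node of depth $1,\dots,r$ independently with probability $1/K$. Let $\xi(v)=1$ if all nonempty prefixes of $v$ of length at most $r$ are marked, and let $\xi(v)=0$ otherwise. Give a node $v\in[B]^l$ of $S$ the key

$$\big(\xi(v),\ f(x,v_{\le1}),\ -v_1,\ \dots,\ f(x,v_{\le l}),\ -v_l\big).$$

Suppose $f$ retrieves $y$ at $x$. Consider the event that, for every $k\le r$, the node $y_{\le k}$ is marked and none of the siblings ahead of it is marked. By the sibling fact, this event has probability at least $c_K^r$.

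On this event, suppose $v\in[B]^l$ has a larger key than $y_{\le l}$, and let $k$ be their first differing position. Then $\xi(v)=1$, and $v_{\le k}$ is a sibling ahead of $y_{\le k}$ under $f$. Hence $k>r$. The number of such $v$ is at most

$$\sum_{k=r+1}^{l}(K-1)B^{l-k}\le L_r-1.$$

So for all large $M$, every ancestor of $y$ in $S$, and $y$ itself, is among the first $L$ nodes of its whole level. Therefore $y$ is retrieved.

By Fatou's lemma, the recall averaged over the marks has lower limit at least $c_K^r$ times the recall of $f$ as $M\to\infty$. Each such average is at most $R(S,L)$. Taking the supremum over $f$ finishes the proof. ∎

### A.2 The Distribution $\mathcal D_B$ and Proof of Theorem 4.3(a)

Let $d=HB$ and $J=B(d+1)N^2\,2^{2B+1}$. Define scales

$$\Delta_1=(d+1)^2,\qquad \Delta_{k+1}=\Delta_k^{2d+2}.$$

Draw $\Delta$ uniformly from $\{\Delta_1,\dots,\Delta_J\}$. Independently, draw independent uniform permutations $\sigma_1,\dots,\sigma_H$ of $[B]$. We call $\sigma_l(i)$ the *rank* of $i$ in block $l$, with rank $1$ first. Set

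$$x_{l,i}=-\Delta^{(l-1)B+\sigma_l(i)},\qquad y_l=\sigma_l^{-1}(K).$$

The support is finite, and $y$ is uniform on $\mathcal Y$ given $\Delta$. Write $I_g=\{l_{g-1}+1,\dots,l_g\}$.

*Proof of Theorem 4.3(a).* For each of the $H-G$ removed depths $l$, mark each digit of block $l$ independently with probability $1/K$. For a node $v$ at level $g$, let $\xi(v)$ indicate that $v_l$ is marked for all $l\in I_g\setminus\{l_g\}$. Give $v$ the key

$$\Big(-x_{l_{g-1},\,v_{l_{g-1}}},\ \ \xi(v),\ \ (x_{l,v_l})_{l\in I_g}\Big),$$

omitting the first entry when $g=1$. One finite $M$ works on the whole support.

With probability $c_K^{H-G}$, the digit $y_l$ is the first marked digit in every removed block. On this event, we claim that the beam at level $g$ is

$$\{\,y_1\cdots y_{l_g-1}\,a\ :\ \sigma_{l_g}(a)\le K\,\}.$$

This follows by induction on $g$. Among the nodes of the previous beam, the first key entry prefers the parent whose last digit has rank $K$, which is $y_{\le l_{g-1}}$. The next entries select the first marked digit in each removed block. The last entry selects the top $K$ final digits.

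Averaging over the marks gives $R(S,K)\ge c_K^{H-G}$. For $S=T$ there are no marks, and the ranker score $-x_{H,v_H}$ picks $y$ from the final beam. ∎

A *query* specifies a block $l$ and a nonempty set $A\subseteq[B]$. Its answer, $\mathrm{last}_l(A)$, is the element of $A$ with the largest rank under $\sigma_l$.

**Lemma A.1.** *Fix a coarsening and $m$-unit scores with $m\le B$. With probability at least $1-1/B$ over $\Delta$, the following holds. For every pair of siblings, their comparison, as a function of $\sigma$, is computed by a deterministic procedure that makes at most $2m+1$ adaptive queries.*

*Proof.* Let $\phi$ be a nonzero affine function. Scale it so that the largest absolute value of its $d+1$ coefficients is $1$. Call $\Delta$ *good* for $\phi$ if no coefficient has absolute value in $(\Delta^{-d-1},\Delta^{-1/2})$. These intervals are disjoint for different scales, so at most $d+1$ scales are not good.

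At a good scale, call a coefficient *large* if its absolute value is at least $\Delta^{-1/2}$. Up to sign, the coefficients multiply the distinct powers $\Delta^0,\dots,\Delta^d$. Let $\Delta^k$ be the highest power with a large coefficient. Its term has magnitude at least $\Delta^{k-1/2}$. Every other term with a large coefficient has magnitude at most $\Delta^{k-1}$, and every remaining term has magnitude at most $\Delta^{-1}\le\Delta^{k-1}$. Since $d<\Delta^{1/2}$, the term of $\Delta^k$ determines the sign of $\phi$.

If only the constant coefficient is large, this sign is constant. Otherwise, let $l$ be the last block containing a large coefficient, and let $A$ index the large coefficients in that block. The sign is then a function of $\mathrm{last}_l(A)$.

To compare two siblings, test the activations of their at most $2m$ units in order, and then test the difference of their outputs. Given the earlier outcomes, each test concerns the sign of an affine function. This gives a binary decision tree of depth at most $2m+1$, involving fewer than $2^{2B+1}$ affine functions. There are at most $N^2$ sibling pairs. So at most $J/B$ scales fail to be good for one of the nonzero functions involved. ∎

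### A.3 Proof of Theorem 4.2

Proposition 4.1 with $r=0$ shows that $L_0$ candidates suffice. For the converse, use $\mathcal D_B$, where $R(T,K)=1$. Fix a flat linear model, and fix a scale at which the conclusion of Lemma A.1 holds. Put $\theta=(K-1)/(B-1)\le1/4$. We claim that, for all items $u\ne u'$,

$$\mathbb P(u'\succ u\mid y=u)+\mathbb P(u\succ u'\mid y=u')\ \ge\ 2\theta. \tag{1}$$

The comparison is a function of a single answer $\mathrm{last}_l(A)$. So the left side of (1) is at least $1-V$, where $V$ is the total variation distance between the two conditional laws of that answer.

Let $s=|A|$. If $s=1$ or $u_l=u'_l$, then $V=0$. Otherwise, condition on $y_l=i$. If $i\notin A$, the answer is uniform on $A$. If $i\in A$, the answer equals $i$ with probability

$$\theta_s=\binom{K-1}{s-1}\Big/\binom{B-1}{s-1}\le\theta,$$

and is otherwise uniform on $A\setminus\{i\}$. There are three cases.

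- If neither $u_l$ nor $u'_l$ is in $A$, then $V=0$.
- If exactly one is in $A$, then $V=|1/s-\theta_s|\le1/2$.
- If both are in $A$, then $V=|(1-\theta_s)/(s-1)-\theta_s|$. This equals $1-2\theta$ for $s=2$ and is at most $1/2$ for $s\ge3$.

In every case $V\le1-2\theta$, which proves (1).

Sum (1) over unordered pairs and divide by $N$. The expected number of items ahead of the target is then at least $(N-1)\theta=L_0-1$. Hence, when $L<L_0$, every flat linear model misses the target at some support point. The support is finite, so $R(F,L)<1$. ∎

### A.4 Proof of Theorem 4.3(b)

Let $C_1,\dots,C_h$ be sets of size $t>K$, and let $Q=C_1\times\dots\times C_h$. A *profile* $\tau$ consists of a linear order $\tau_l$ on each $C_l$. A *local rule* assigns to each profile a linear order $\succ$ on $Q$, such that the comparison of $u$ and $u'$ depends only on the relative orders of $u_l$ and $u'_l$ for $l\in[h]$.

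Draw $\tau$ uniformly, and let $y_l$ be the $K$-th element of $\tau_l$. Call $u\ne y$ *remote* if at least $j$ of its digits have rank greater than $K$. Let $W$ be the event that $y\succ u$ for every remote $u$. Let $p_t(h)$ be the maximum of $\mathbb P(W)$ over local rules, with $p_t(0)=1$.

**Lemma A.2.** *For fixed $K$, $j$ and $h$, we have $\limsup_{t\to\infty}p_t(h)\le c_K^{(h-j)_+}$.*

*Proof.* The claim is trivial for $h\le j$. Let $h>j$, let $t$ be large, and put $\delta=t^{-1/2}$. By induction, it suffices to prove

$$p_t(h)\le2\delta+\Big(\frac t{t-K}\Big)^Kc_K\,p_t(h-1). \tag{2}$$

Let $Z=\{u:\mathbb P(W\mid y=u)\ge\delta\}$. Then $\mathbb P(W,\ y\notin Z)\le\delta$. If $|Z|<\delta t^h$, then $\mathbb P(W)\le2\delta$, so assume $|Z|\ge\delta t^h$. Call two points *disjoint* if they differ in every coordinate. Since $\delta t^h>5ht^{h-1}$, any five points of $Q$ are all disjoint from some point of $Z$.

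*Step 1: unanimity.* Let $u,u'\in Z$ be disjoint. Given $y=u$, the probability that some $u'_l$ is ahead of $u_l$ is at most $h(K-1)/(t-1)<\delta$. So some profile in $W$ has $y=u$ and every $u'_l$ behind $u_l$. In that profile $u'$ is remote, so $u\succ u'$. By locality, $u\succ u'$ whenever every $u_l$ is ahead of $u'_l$. The same holds with $u$ and $u'$ exchanged.

*Step 2: a common dictator.* Take three pairwise disjoint points of $Z$. Profiles induce all $h$-tuples of linear orders on these points. By locality and Step 1, Arrow's theorem (Lemma B.1) applies, so one block determines their order.

Every disjoint pair $u,u'\in Z$ lies in such a triple. It therefore has a dictating block $\lambda(u,u')$. This block is unique, because the $h$ relative orders can be chosen independently. The three pairs in a triple have the same dictator.

Given disjoint pairs $u,u'$ and $v,v'$ in $Z$, choose $z\in Z$ disjoint from all four points, and then $z'\in Z$ disjoint from all five. Then

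$$\lambda(u,u')=\lambda(u,z)=\lambda(z,z')=\lambda(v,z)=\lambda(v,v').$$

So all disjoint pairs in $Z$ have the same dictator. We may assume it is block $1$.

*Step 3: the cost of that block.* Call $a\in C_1$ *heavy* if more than $\delta t^{h-1}$ points of $Z$ have first digit $a$. The probability that $y\in Z$ and $y_1$ is not heavy is at most $\delta$.

Suppose $y\in Z$ and some heavy $a$ is ahead of $y_1$. At most $(h-1)Kt^{h-2}<\delta t^{h-1}$ points with first digit $a$ have another digit of rank at most $K$. So some $u\in Z$ has $u_1=a$ and all its other digits of rank greater than $K$. This point is disjoint from $y$, and it is remote because $h-1\ge j$. Step 2 gives $u\succ y$, so $W$ fails.

Consequently $\mathbb P(W)\le2\delta+\mathbb P(W\cap E)$, where $E$ is the event that $y_1$ is the first heavy element of $\tau_1$. If there are $s$ heavy elements, then

$$\mathbb P(E)\le\frac{s(t-s)^{K-1}}{(t-K)^K}\le\Big(\frac t{t-K}\Big)^Kc_K.$$

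Finally, condition on $\tau_1$, which determines $E$. On the slice $\{u:u_1=y_1\}$, the rule is a local rule in the other $h-1$ blocks, and $W$ implies the corresponding event for that rule. Thus $\mathbb P(W\mid\tau_1)\le p_t(h-1)$, which proves (2). ∎

*Proof of Theorem 4.3(b).* Choose integers $n=n(B)\to\infty$ such that

$$(m+1)n/B\to0,\qquad (L-1)/n^j\to0. \tag{3}$$

For $j\ge1$, take $n=\lceil\sqrt{aB/(m+1)}\rceil$ with $a=\max\{1,(L-1)^{1/j}\}$. For $j=0$, take $a=1$ and note that $L=1$ for large $B$.

Fix $t>K$, and take $B$ large enough that $t\le n\le B$ and $m\le B$. Fix $m$-unit scores on $S$, and condition on a scale at which the conclusion of Lemma A.1 holds.

*Step 1: a random grid.* Independently of $\sigma$, and independently for each block $l$, let $\Pi_l$ be the union of $[K]$ and a uniform $(t-K)$-subset of $\{K+1,\dots,n\}$. Put

$$C_l=\sigma_l^{-1}(\Pi_l),\qquad U_l=\sigma_l^{-1}([n]).$$

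A *grid node* is a node whose $l$-th digit lies in $C_l$ for every $l$ up to its length. Let $\omega$ record all the sets $\Pi_l$ and $C_l$, together with the ranks of all elements outside the $C_l$. Given $\omega$, the orders $\tau_l$ induced on the sets $C_l$ are independent and uniform. The first $K$ elements of $\tau_l$ and $\sigma_l$ agree.

*Step 2: comparisons become local.* Fix siblings $u,u'$ at level $g$. Let $\Gamma_l=\{u_l,u'_l\}$ for $l\le l_g$, and let $\Gamma_l=\emptyset$ otherwise. Call the pair *local* if, as the orders inside the sets $U_l$ vary and all other ranks stay fixed, its comparison depends only on the orders inside the sets $\Gamma_l$. This property is determined by $\omega$. Only blocks in $I_g$ can have $|\Gamma_l|=2$. We claim that

$$\mathbb P(\text{the pair is not local}\mid u,u'\text{ are grid nodes})\le2^H(2m+1)\,n/B. \tag{4}$$

Under this conditioning the blocks remain independent, and the law of block $l$ is invariant under relabelings that fix $\Gamma_l$ pointwise. We may therefore generate $U_l$ and the order outside it as follows. Draw a uniform order $\pi_l$ on $[B]\setminus\Gamma_l$. Independently draw a uniform $n$-set $U_l\supseteq\Gamma_l$. Order the complement of $U_l$ by $\pi_l$.

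A *reference profile* lists, in each block, the set $\Gamma_l$ in some order followed by $\pi_l$. There are at most $2^H$ reference profiles. Run the query procedure for $u,u'$ on all of them. This produces at most $2^H(2m+1)$ answers, which depend only on $\pi$. An answer in block $l$ that is outside $\Gamma_l$ lies in $U_l$ with probability at most $n/B$.

Suppose no such answer lies in its set $U_l$. Take any orders inside the sets $U_l$, and compare the resulting run with the reference run that orders the sets $\Gamma_l$ in the same way. We check by induction that every query $(l,A)$ has the same answer in both runs. This is clear if $A\subseteq\Gamma_l$. Otherwise, the reference answer is the $\pi_l$-last element of $A\setminus\Gamma_l$. It lies outside $U_l$, so it is also last in $A$ in the actual order. The pair is therefore local, which proves (4).

There are at most $t^{2H}$ pairs of grid siblings. Multiply (4) by the probability of its conditioning event and sum over all sibling pairs. The probability that some pair of grid siblings is not local is then at most $t^{2H}2^H(2m+1)n/B$.

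*Step 3: the beam width disappears.* Let $W_g$ be the event that $y_{\le l_g}$ is ahead of every grid sibling that has at least $j$ digits of rank greater than $K$ in the blocks $I_g$.

Fix $\sigma$ for which $y$ is retrieved. At most $L-1$ siblings are ahead of $y_{\le l_g}$. Over the choice of the sets $\Pi_l$, a sibling with at least $j$ such digits is a grid node with probability at most $((t-K)/(n-K))^j\le(t/n)^j$. Hence

$$\mathbb P(y\text{ is retrieved and some }W_g\text{ fails})\le H(L-1)(t/n)^j.$$

*Step 4: the levels multiply.* Fix $\omega$ for which all pairs of grid siblings are local. The orders $\tau_l$ with $l\le l_{g-1}$ determine the events $W_1,\dots,W_{g-1}$ and the node $y_{\le l_{g-1}}$. Given these orders, the ordering of that node's grid children is a local rule in the blocks $I_g$. So $W_g$ has conditional probability at most $p_t(h_g)$, and

$$\mathbb P(W_1\cap\dots\cap W_G\mid\omega)\le\prod_{g=1}^Gp_t(h_g).$$

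None of these bounds depends on the scores. Adding the probability of a bad scale gives

$$R_m(S,L)\le\prod_{g=1}^Gp_t(h_g)+\frac1B+\frac{t^{2H}2^H(2m+1)n}{B}+H(L-1)\Big(\frac tn\Big)^j.$$

Let $B\to\infty$ using (3), and then let $t\to\infty$ using Lemma A.2. ∎

### A.5 Proofs of Corollary 4.4 and Proposition 4.5

*Corollary 4.4.* Proposition 4.1 gives $\rho_m(L)\ge c_K^r$. Theorem 4.3 with $S=F$ and $j=H-r$ gives the matching upper limit. ∎

*Proposition 4.5.* One unit computes both $\max(a,b)=a+(b-a)_+$ and $\min(a,b)=b-(b-a)_+$. So $K$ passes of bubble sort find the $K$-th largest entry $z_l$ of block $l$ with at most $K(B-1)$ units. One more unit computes $|x_{l,v_l}-z_l|$, since $|a|=2a_+-a$. The score $-\sum_l|x_{l,v_l}-z_l|$ uses at most $HKB$ units and is uniquely maximized at $v=y$. ∎

### A.6 Proof of Theorem 4.6

Let $s=\lceil\log_BK\rceil$, so that $H=s+h$. Let $x$ be uniform on $[0,qB)^h$. Put $z_l=1+(\lfloor x_l\rfloor\bmod B)$ and $y=1^sz_1\cdots z_h$, where $1^s$ is the string of $s$ ones.

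*The tree.* Fix $0<\eta<1/2$, and let $\Lambda=K-1-q(B-1)\ge2q-1$. All nodes above depth $s$ survive the search, since $B^{s-1}<K$. At depth $s$, give score $1$ to the node $1^s$ and to $\Lambda$ other nodes, called *keepers*. Call $1^s$ and its descendants *real*. At depth $s+l$, for $l\in[h]$, assign scores as follows.

- The first child of each keeper is a keeper and has score $1$.
- Among the other children of keepers, choose $(2q-1)(B-1)$ *probes*. For each $i\in[qB-1]$ not divisible by $B$, one probe has score $i-x_l$. For each $k\in[q-1]$, there are $B-1$ probes with score $x_l-kB$.
- Real nodes have constant scores in $(0,\eta)$. These prefer a larger last digit of the parent, and then a smaller last digit of the node itself.

All other nodes have score $-1$.

With probability at least $1-2h\eta$, every $x_l$ is at distance more than $\eta$ from the integers. Assume this, and write $\lfloor x_l\rfloor=aB+b$ with $0\le b<B$. The number of probes with positive score at depth $s+l$ is

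$$\big[q(B-1)-a(B-1)-b\big]+a(B-1)=q(B-1)-b,$$

and their scores exceed $\eta$. Keepers and positive probes thus take $K-1-b$ places in the beam. This leaves exactly $b+1=z_l$ places for real nodes.

By induction on $l$, the beam at depth $s+l$ contains all keepers, and its real nodes are $1^sz_1\cdots z_{l-1}i$ for $i\le z_l$. Indeed, the real parent with the largest last digit is $1^sz_1\cdots z_{l-1}$, and its first $z_l$ children fill the available places.

A ranker that scores real leaves by their last digit, and other leaves by $0$, then returns $y$. Letting $\eta\to0$ gives $R(T,K)=\mathrm{Acc}(T,K)=1$.

*The flat model.* Let $\mu$ be the uniform law on $[0,qB)$, and let $\nu_a$ be $\mu$ conditioned on $1+(\lfloor x\rfloor\bmod B)=a$. The difference of their distribution functions has oscillation $(B-1)/(qB)$. So every interval $I$ satisfies

$$\nu_a(I)\le\min\Big\{B\mu(I),\ \mu(I)+\frac{B-1}{qB}\Big\}=\int_0^{\mu(I)}w(u)\,du,$$

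where $w=B$ on $[0,1/(qB)]$ and $w=1$ on the rest of $[0,1]$. Put $\beta=\log(qB)/\log B$ and $p=\beta/(\beta-1)$. Then $\int_0^1w^\beta\le2$.

Let $\psi\ge0$ be bounded and log-concave, and let $\psi^*$ be its decreasing rearrangement with respect to $\mu$. The superlevel sets of $\psi$ are intervals. Integrating over these sets and applying Hölder's inequality gives

$$\int\psi\,d\nu_a\le\int_0^1\psi^*(u)\,w(u)\,du\le2^{1/\beta}\|\psi\|_{L^p(\mu)}. \tag{5}$$

For a log-concave function of several variables, taking the $L^p(\mu)$ norm in one variable leaves a log-concave function of the others, by Lemma B.2. We can therefore apply (5) to one coordinate at a time. For a convex set $E$, this gives

$$(\nu_{z_1}\otimes\dots\otimes\nu_{z_h})(E)\le2^{h/\beta}\,\mu^{\otimes h}(E)^{1/p}.$$

For a flat linear model, the sets $E_z$ on which the item $1^sz$ ranks first are convex and disjoint. By concavity, the model's accuracy is at most

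$$B^{-h}\sum_z2^{h/\beta}\mu^{\otimes h}(E_z)^{1/p}\le2^{h/\beta}B^{-h/p}=B^{-\alpha h}\le(BK/N)^\alpha.$$

The last step uses $B^s<BK$. Finally, apply Proposition 4.1 with $r=1$ to $F$, viewed as a tree of depth one searched at width $L$. This gives $R(F,L)\le R(F,1)/c_L\le eL\,R(F,1)$. ∎

### A.7 Proof of Theorem 4.7

Proposition 4.1 with $r=H$ gives $R(F,1)\ge c_K^HR(T,K)\ge c_K^H\,\mathrm{Acc}(T,K)$. Sharpness follows from Theorem 4.3 with $S=F$, $L=1$ and $j=0$. ∎

## B Auxiliary Lemmas

**Lemma B.1** (Arrow [1]). *Consider a map from all $h$-tuples of linear orders on a finite set of at least three alternatives to linear orders on that set. Suppose that the output comparison of two alternatives depends only on their $h$ input comparisons, and agrees with these when they are unanimous. Then there is an $l\in[h]$ such that the output always equals the $l$-th input order.*

**Lemma B.2** (Prékopa [12, 13]). *If $\psi:\mathbb R^a\times\mathbb R^b\to[0,\infty)$ is log-concave and bounded with bounded support, then $u\mapsto\int\psi(u,v)\,dv$ is log-concave.*
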